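\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Ex}{Example}
\newtheorem{Rem}{Remark}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\begin{document}
\begin{frontmatter}

\title{The Exact Cost of Removing Instantaneous Reaction by Local Reweighting\\ in Conditional Simple Temporal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Conditional Simple Temporal Network is $\pi$-dynamically-consistent ($\pi$-DC) if it can be executed by a planner who reacts to observations instantaneously. Cairo, Comin and Rizzi reduced $\pi$-DC to classical dynamic consistency (DC), and to its variant with unit reaction-time ($1$-DC), by changing only the weights. Their reductions scale the weights by $2^kn^2+1$, where $k$ is the number of propositional letters and $n$ the number of time-points. We determine how far this can be improved, for integer-weighted networks with labels on constraints only.

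Call a reweighting \emph{local} if the new integer weight of each constraint is an arbitrary function of its old weight and of the unweighted network. For $k\geq2$, the least worst-case scaling factor of a local reduction from $\pi$-DC is exactly $2^k$ when the target is DC, and exactly $(k-1)(2^k-1)+1$ when the target is $1$-DC. So the dependence on $n$ can be removed and the exponential cannot. The lower bound is unconditional, and holds with $4k+1$ time-points and labels of at most one literal. For $n>k\geq 1$, we also find the exact range of the original uniform relaxation: adding $\mu$ to every weight reduces $\pi$-DC to DC if and only if $0<\mu<1/(2^k(n-k))$. Finally, the worst-case critical reaction-time of a DC network with $k\geq1$ letters is exactly $1/(2^k-1)$. It was known to lie between $2^{-k}/n$ and $2^{-k/3+1}$.
\end{abstract}
\end{frontmatter}

\section{Introduction}
A \emph{Simple Temporal Network} (STN) describes a plan by bounds on the distances between pairs of time-points~\cite{DMP91}. In a \emph{Conditional Simple Temporal Network} (CSTN)~\cite{TVP03}, some time-points reveal the value of a propositional letter, and each constraint applies only to certain outcomes. The network is \emph{dynamically-consistent} (DC) if the planner can meet all applicable constraints while relying only on what has already been observed.

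The answer depends on how quickly the planner reacts. Classical DC allows any positive delay. The notion of $\varepsilon$-DC~\cite{CR15} asks for a delay of at least $\varepsilon$. The notion of $\pi$-DC, due to Cairo, Comin and Rizzi~\cite{CCR16}, allows zero delay, and orders simultaneous observations so that they cannot justify each other in a circle.

The algorithms of~\cite{CCR16} remove instantaneous reaction by reweighting. Consider a network with $n$ time-points and $k$ letters. It is $\pi$-DC if and only if it becomes DC when $n\gamma$ is added to every weight, provided that $0<\gamma<2^{-k}n^{-2}$ \cite[Theorem~6]{CCR16}. It is also $\pi$-DC if and only if it becomes $1$-DC when every weight $w$ is replaced by $\zeta w+n$, for an integer $\zeta>2^kn^2$ \cite[Theorem~7]{CCR16}. The resulting network is given to a pseudo-polynomial algorithm, so the scaling factor multiplies the time bound.

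The need for such a large factor is not evident. The reduction only has to separate at most $k$ simultaneous observations, and a single execution involves only $n$ time-points. The factor $2^k$ enters the proofs of~\cite{CCR16} through a union bound over all scenarios. One might hope to avoid it by rounding more carefully, or by treating different constraints differently.

\subsection{Contribution}
We show that neither idea removes the factor $2^k$, and we compute the optimal values exactly. All results concern integer-weighted CSTNs with labels on constraints only.
\begin{enumerate}
\item We find all parameters for which the reductions of~\cite{CCR16} are correct (Theorem~\ref{thm:uniform}). Let $n>k\geq1$ and $N=2^k(n-k)$. The map $w\mapsto w+\mu$ reduces $\pi$-DC to DC if and only if $0<\mu<1/N$. For $\zeta\geq1$, the map $w\mapsto\zeta w+\beta$ reduces $\pi$-DC to $1$-DC if and only if $\beta\geq k$ and $\zeta>\beta N$. In particular, the thresholds of~\cite{CCR16} for $\gamma$ and $\zeta$ are tight within a factor of two when $n\geq2k$.

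\item Our main result covers all \emph{local} reweightings (Theorem~\ref{thm:local}). Here each constraint has its own function $\Z\to\Z$, which may be chosen with full knowledge of the unweighted network. No linearity, monotonicity or computability is assumed. For $k\geq2$, the optimal worst-case scaling factor is
\[
2^k\ \text{ for reductions to DC},\qquad (k-1)(2^k-1)+1\ \text{ for reductions to $1$-DC}.
\]
The upper bounds improve on~\cite{CCR16} by factors of order $n^2$ and $n^2/k$, respectively. The lower bounds use $4k+1$ time-points and labels of at most one literal.

\item Every DC network with $k\geq1$ letters is $\varepsilon$-DC for $\varepsilon=1/(2^k-1)$, and some DC network with $2k+1$ time-points tolerates no larger $\varepsilon$ (Theorem~\ref{thm:reaction}).
\end{enumerate}
The lower bounds share one mechanism. A small network can force a cycle of constraints that visits every node of the planner's decision tree. A correct reduction has to leave some slack around each observation, and this cycle collects the slack $2^k-1$ times.

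\subsection{Motivations and Related Works}
The closest earlier lower bound is that of Comin and Rizzi~\cite{CR15}. They proved that every DC network is $\varepsilon$-DC for $\varepsilon=2^{-k}/n$, and they built DC networks that require $\varepsilon<2^{-k/3+1}$. The idea of halving the available room at successive observations comes from their example, and the upper bound in Theorem~\ref{thm:reaction} refines their re-spacing of fractional parts. Their example compares DC with $\varepsilon$-DC. We know of no earlier lower bound for reductions from $\pi$-DC.

Our upper bounds keep the idea of~\cite{CCR16} of turning positions into small time offsets, and our execution trees extend the ps-trees of that paper to all time-points. We also use the standard relation between tree-depth and long paths~\cite[Chapter~6]{NO12}: the in-order traversal of a binary tree moves only between ancestors and descendants.

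Cairo and Rizzi~\cite{CR16} proved that DC-checking is PSPACE-complete. Hunsberger and Posenato gave propagation algorithms that check $\pi$-DC directly~\cite{HP18a,HP20}. They also reduced $\varepsilon$-DC to the standard notions by adding one time-point per letter~\cite{HP18b}, which is the opposite direction to the one studied here.

Our lower bounds concern the size of the numbers, and they are not running-time bounds for $\pi$-DC-checking. They do not cover reductions that add time-points or letters, or that read several weights at once. Some such restriction is unavoidable, since an unrestricted reweighting could decide the instance and output a trivial one.

\section{Background}
This section fixes the model and the three notions of consistency.

\subsection{Conditional Simple Temporal Networks}
An STN is a weighted directed graph. A real function $\phi$ on its nodes is \emph{feasible} if $\phi(v)-\phi(u)\leq w$ for every arc $u\to v$ of weight $w$. The STN is \emph{consistent} if such a function exists. This happens exactly when no simple cycle has negative weight~\cite{DMP91}.

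\begin{Def}[CSTN]
A CSTN $\Gamma$ has a set $V$ of $n$ time-points, a set $P=\{p_1,\dots,p_k\}$ of letters, distinct \emph{observation} time-points $O_p\in V$ for $p\in P$, and a finite set of constraints $(u\to v,w,\ell)$. Here $u\neq v$ are time-points, $w\in\Z$ is the \emph{weight}, and the \emph{label} $\ell$ is a satisfiable conjunction of literals. The empty label is $\lambda$.
\end{Def}

We put $\chi(v)=1$ if $v$ is an observation, and $\chi(v)=0$ otherwise. If $l$ is a literal of $p$, then $O_l$ means $O_p$. The network $\Gamma[\zeta w+\beta]$ is obtained by replacing every weight $w$ by $\zeta w+\beta$. Such derived networks may have real weights. The definitions below, and Lemmata~\ref{lem:flip}--\ref{lem:layered}, apply to them as well.

\begin{Rem}
We put no labels on time-points, as in the streamlined model of~\cite{CHPR17}. Our examples are therefore legal in the model of~\cite{CCR16}, and the negative results hold there too. The positive results are proved only for the model just defined.
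\end{Rem}

\subsection{Three Notions of Dynamic Consistency}
A \emph{scenario} is a map $s:P\to\{0,1\}$. A \emph{strategy} $\sigma$ gives a schedule $\sigma_s:V\to\RR$ for each scenario. It is \emph{viable} if $\sigma_s(v)-\sigma_s(u)\leq w$ for every constraint $(u\to v,w,\ell)$ and every $s$ that satisfies $\ell$.

\begin{Def}[\cite{TVP03,CR15,CCR16}]
Let $s,s'$ range over scenarios and $v$ over time-points.
\begin{itemize}
\item $\sigma$ is \emph{dynamic} if $\sigma_{s'}(v)=\sigma_s(v)$ whenever $s'$ agrees with $s$ on all $p$ with $\sigma_s(O_p)<\sigma_s(v)$.
\item For $\varepsilon>0$, $\sigma$ is \emph{$\varepsilon$-dynamic} if, for all $s,s',v$,
\[
\sigma_s(v)\geq\min\big(\{\sigma_{s'}(v)\}\cup\{\sigma_s(O_p)+\varepsilon\mid s(p)\neq s'(p)\}\big).\tag{$H_\varepsilon$}
\]
\item $\sigma$ is \emph{$\pi$-dynamic} if there are \emph{positions} $\psi_s$ as follows. Each $\psi_s$ numbers the observations $1,\dots,k$ in an order of non-decreasing time, and equals $k+1$ on the other time-points. Moreover, $\sigma_{s'}(v)=\sigma_s(v)$ and $\psi_{s'}(v)=\psi_s(v)$ whenever $s'$ agrees with $s$ on all $p$ with $\sigma_s(O_p)\leq\sigma_s(v)$ and $\psi_s(O_p)<\psi_s(v)$.
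\end{itemize}
$\Gamma$ is \emph{DC}, \emph{$\varepsilon$-DC} or \emph{$\pi$-DC} if it has a viable strategy of the respective kind.
\end{Def}

Every $\varepsilon$-dynamic strategy is dynamic \cite[Lemma~4]{CR15}. A \emph{static} strategy, which ignores the scenario, is of all three kinds. We often compare two neighbouring scenarios, as in \cite[Lemma~1]{CR16}.

\begin{Lem}\label{lem:flip}
Let $\sigma$ be $\pi$-dynamic, dynamic or $\varepsilon$-dynamic, and let $s,s'$ differ only on $p$. Then $\sigma_s(O_p)=\sigma_{s'}(O_p)$. If $\sigma_s(v)<\sigma_{s'}(v)$, then $\sigma_s(v)-\sigma_s(O_p)$ is respectively $\geq0$, $>0$ or $\geq\varepsilon$.

In particular, suppose that $\sigma$ satisfies $(v\to O_p,-d,l)$, where $d>0$ and $l$ is a literal of $p$. Then, in every scenario $s$, the delay $\sigma_s(v)-\sigma_s(O_p)$ is positive if $\sigma$ is dynamic, and at least $\min(d,\varepsilon)$ if $\sigma$ is $\varepsilon$-dynamic.
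\end{Lem}
\begin{proof}
For the first two kinds, apply the definition to $O_p$ and to $v$. For the third, $(H_\varepsilon)$ at $O_p$ gives $\sigma_s(O_p)\geq\sigma_{s'}(O_p)$, and equality follows by symmetry. Then apply $(H_\varepsilon)$ at $v$. For the last claim, if the delay in $s$ is below $d$, then $l$ is false in $s$. Flipping $p$ gives a scenario $s'$ with $\sigma_s(v)<\sigma_{s'}(v)$.
\end{proof}

\section{Removing Instantaneous Reaction by Reweighting}
We first express $\pi$-DC through cycles in a tree. We then treat uniform reweightings, local reweightings, and the critical reaction-time.

\subsection{The execution tree of a strategy}
Once the order of the planner's actions is fixed for every outcome, choosing their times is an STN problem.

\begin{Def}[Execution Tree, Unfolding]
An \emph{execution tree} $T$ is a rooted tree whose inner nodes carry time-points, so that every root-to-leaf path carries each time-point once. A node carrying $O_p$ has two children, one for each value of $p$. Every other inner node has one child. A scenario $s$ selects a path, and $v^s$ is the node of that path that carries $v$.

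The \emph{unfolding} $U(\Gamma,T)$ is the STN on the inner nodes with an arc $u^s\to v^s$ of weight $w$ for every constraint $(u\to v,w,\ell)$ and every $s$ satisfying $\ell$. Coinciding copies of a constraint count once. For $\varepsilon\geq0$, the STN $U_\varepsilon(\Gamma,T)$ also has a \emph{reaction arc} $y\to x$ of weight $-\varepsilon$ whenever $x$ carries an observation and the inner node $y$ is a proper descendant of $x$.
\end{Def}

Fix a numbering of $V$. A \emph{ranking} of a strategy $\sigma$ consists of keys $\kappa_s(v)=(\sigma_s(v),\theta_s(v),\text{number of }v)$, with $\theta_s(v)\in\RR$ and compared lexicographically, such that
\[
\kappa_{s'}(v)\leq\kappa_s(v)\quad\text{whenever $s'$ agrees with $s$ on all $p$ with }\kappa_s(O_p)<\kappa_s(v).
\]
A $\pi$-dynamic strategy has the ranking $\theta=\psi$. A dynamic strategy has the ranking $\theta=0$.

\begin{Lem}\label{lem:tree}
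\begin{enumerate}
\item[(a)] If $\phi$ is feasible for $U_\varepsilon(\Gamma,T)$, then $\sigma_s(v)=\phi(v^s)$ is viable. It is $\varepsilon$-dynamic if $\varepsilon>0$, and $\pi$-dynamic if $\varepsilon=0$.
\item[(b)] Every viable strategy with a ranking has this form, for some $T$ and some $\phi$ feasible for $U_0(\Gamma,T)$.
\end{enumerate}
Hence $\Gamma$ is $\pi$-DC if and only if some $U_0(\Gamma,T)$ is consistent, and DC implies $\pi$-DC.
\end{Lem}
\begin{proof}
(a) Viability is immediate. If $v^s\neq v^{s'}$, the two paths split at a proper ancestor of $v^s$. This ancestor carries some $O_p$ with $s(p)\neq s'(p)$, and $\sigma_s(v)\geq\sigma_s(O_p)+\varepsilon$. This gives $(H_\varepsilon)$. For $\varepsilon=0$, number the observations along each path. Their times are non-decreasing, and the same $O_p$ has $\psi_s(O_p)<\psi_s(v)$. So the hypothesis of $\pi$-dynamicity forces $v^s=v^{s'}$, which gives equal times and positions.

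(b) For each $s$, list $V$ by increasing $\kappa_s$. Suppose that the lists of $s$ and $s'$ share their first $j<n$ entries, and that $s,s'$ agree on the letters observed there. Let $v$ and $v'$ be the next entries. Using minimality and the ranking property in turn,
\[
\kappa_s(v)\leq\kappa_s(v')\leq\kappa_{s'}(v')\leq\kappa_{s'}(v)\leq\kappa_s(v).
\]
So $v=v'$ and $\sigma_s(v)=\sigma_{s'}(v)$. By induction on $j$, the lists merge into an execution tree on which $\phi(v^s)=\sigma_s(v)$ is well defined. This $\phi$ is non-decreasing along each path, so it satisfies the reaction arcs.
\end{proof}

Most of our examples leave no choice of tree. Call $\Gamma$ \emph{layered} along an enumeration of $V$ if its unlabelled constraints imply the following: each observation comes at least one time unit after every time-point listed before it, and at least one unit before every time-point listed after it.

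\begin{Lem}\label{lem:layered}
Let $\Gamma$ be layered, and let $T$ follow the enumeration on every path. Then each of $\pi$-DC, DC and $1$-DC is equivalent to the consistency of $U(\Gamma,T)$.
\end{Lem}
\begin{proof}
In a viable $\pi$-dynamic strategy, $\sigma_s(v)$ depends only on the letters whose observations are listed before $v$. So it is a function of $v^s$, and this function is feasible for $U(\Gamma,T)$. Conversely, a feasible function for $U(\Gamma,T)$ satisfies the reaction arcs of $U_1(\Gamma,T)$, because $\Gamma$ is layered. Then $\Gamma$ is $1$-DC, hence DC, hence $\pi$-DC.
\end{proof}

\begin{Lem}\label{lem:cycle}
An execution tree has $2^k-1$ observation nodes. If $n>k$, every simple cycle of $U_0(\Gamma,T)$ has at most $N=2^k(n-k)$ arcs.
\end{Lem}
\begin{proof}
The tree has $2^k$ leaves, which gives the first claim. Every arc joins a node to one of its ancestors or descendants. So in a connected set of nodes, a node of least depth is an ancestor of all the others. Let $x$ be this node for the cycle, and let $y$ be this node for the path that remains when $x$ is deleted.

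All paths from $y$ to a leaf carry the same set of time-points, say $j$ observations and $m$ others. The subtree of $y$ thus has at most $2^j-1+2^jm$ inner nodes, and the cycle has at most $2^j(m+1)$ nodes. The time-point of $x$ is not in that set, so $m\leq n-k-1$ or $j\leq k-1$. The length is therefore at most $\max\{2^k(n-k),\,2^{k-1}(n-k+1)\}=N$.
\end{proof}

The next two lemmata supply the two directions of all our reductions.

\begin{Lem}\label{lem:complete}
Let $\Gamma$ be $\pi$-DC and let $\zeta,\varepsilon>0$. Replacing the weight $w$ of each constraint $u\to v$ by $\zeta w+\varepsilon\,(k\chi(u)-\chi(v))$ gives an $\varepsilon$-DC network.
\end{Lem}
\begin{proof}
Let $\phi$ be feasible for $U_0(\Gamma,T)$. Put $r(x)=k+1-j$ if $x$ is the $j$-th observation node on its path, and $r(x)=0$ if $x$ carries no observation. Then $r(u^s)-r(v^s)\leq k\chi(u)-\chi(v)$, and $r(y)\leq r(x)-1$ for each reaction arc $y\to x$. So $\zeta\phi-\varepsilon r$ is feasible for $U_\varepsilon$ of the new network.
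\end{proof}

\begin{Lem}\label{lem:sound}
Obtain $\Gamma'$ from the integer-weighted network $\Gamma$ by one of the following replacements on all constraints $u\to v$:
\begin{enumerate}
\item[(a)] $w\mapsto\zeta w+\beta$, where $n>k$, $\beta\geq0$ and $\zeta>\beta N$;
\item[(b)] $w\mapsto\zeta w+\rho\chi(u)$, where $\rho\geq0$ and $\zeta>\rho(2^k-1)$.
\end{enumerate}
If $\Gamma'$ is $\pi$-DC, then so is $\Gamma$.
\end{Lem}
\begin{proof}
Let $U_0(\Gamma',T)$ be consistent. A negative simple cycle of $U_0(\Gamma,T)$ would have weight at most $-1$. By Lemma~\ref{lem:cycle}, its weight in $U_0(\Gamma',T)$ would be at most $-\zeta+\beta N$ in case (a), and at most $-\zeta+\rho(2^k-1)$ in case (b). Both numbers are negative. So $U_0(\Gamma,T)$ is consistent.
\end{proof}

\subsection{The exact range of the uniform reductions}
We now build a small network whose unfolding attains the bound of Lemma~\ref{lem:cycle}. Each scenario contributes a short path, and these paths join into an in-order traversal of the tree.

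Write $O_i$ for $O_{p_i}$. Identify a scenario $s$ with the binary number $s(p_1)\cdots s(p_k)\in\{0,\dots,2^k-1\}$. Let $\lo(s)$ be the largest $i$ with $s(p_i)=1$, and let $\hi(s)$ be the largest $i$ with $s(p_i)=0$. Either is $0$ if there is no such $i$. Let $\ell_s$ be the conjunction of the literals true in $s$ whose index is at least $\min(\lo(s),\hi(s))$. It holds exactly in the scenarios that have the same $\lo$ and $\hi$ as $s$, so there are only $2k$ distinct labels $\ell_s$. Binary counting gives, for $s<2^k-1$,
\begin{equation}\label{eq:count}
\hi(s)=\lo(s+1),\quad\text{and $s$, $s+1$ agree on all $p_i$ with } i<\hi(s).
\end{equation}

\begin{Ex}[The tour $\Gamma_{n,k}$]\label{ex:tour}
Let $n>k\geq1$ and $m=n-k-1$. The time-points are a non-observation $O_0$, the observations $O_1,\dots,O_k$, and $X_1,\dots,X_m$. Put $\tau(O_i)=2i$ and $\tau(X_j)=2k+2$. The constraints are:
\begin{itemize}
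\item $(O_i\to O_{i-1},-1,\lambda)$ for $1\leq i\leq k$, and $(X_j\to O_k,-1,\lambda)$ for $1\leq j\leq m$;
\item for each $s$, the arcs of the path $O_{\lo(s)}\to X_1\to\dots\to X_m\to O_{\hi(s)}$, all labelled $\ell_s$. An arc $u\to v$ has weight $\tau(v)-\tau(u)$, except that for $s=2^k-1$ the weight of the last arc is lowered by $1$.
\end{itemize}
There are $O(kn)$ constraints. For $k=2$ and $n=3$, the labelled ones are
\[
(O_0\to O_2,4,\neg p_1\neg p_2),\quad (O_2\to O_1,-2,\neg p_1p_2),\quad (O_1\to O_2,2,p_1\neg p_2),\quad (O_2\to O_0,-5,p_1p_2).
\]
\end{Ex}

\begin{Prop}\label{prop:tour}
$\Gamma_{n,k}$ is not $\pi$-DC, but $\Gamma_{n,k}[\zeta w+\beta]$ is $1$-DC whenever $1\leq\zeta\leq\beta N$.
\end{Prop}
\begin{proof}
The network is layered along $O_0,\dots,O_k,X_1,\dots,X_m$. Let $T$ be the corresponding tree. By \eqref{eq:count}, the unfolded path of $s$ ends at the node where that of $s+1$ begins. The first path begins at the root, and the last one ends there. The starting nodes $O^s_{\lo(s)}$ are distinct, since such a node determines $s$. So the paths form a simple cycle $x_0\to x_1\to\dots\to x_{N-1}\to x_0$ through all $2^k(m+1)=N$ inner nodes, where $x_0$ is the root. The $\tau$-differences cancel, so the cycle has weight $-1$. By Lemma~\ref{lem:layered}, $\Gamma_{n,k}$ is not $\pi$-DC.

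Now let $\phi(x_r)=\tau(x_r)+r/N$, where $\tau$ is applied to the time-point carried by the node. On every arc of the cycle, including the last, the increase of $\phi$ equals the weight plus $1/N$. Every other arc, and every reaction arc, decreases $\tau$ by at least $2$, hence decreases $\phi$ by more than $1$. So $\zeta\phi$ is feasible for $U_1(\Gamma_{n,k}[\zeta w+\beta],T)$.
\end{proof}

The tour limits the slack from above. A chain of reactions limits it from below, and together they give the exact range.

\begin{Thm}\label{thm:uniform}
Fix $n>k\geq1$ and let $N=2^k(n-k)$. Let $\Gamma$ range over the integer-weighted CSTNs with $n$ time-points and $k$ letters.
\begin{enumerate}
\item[(i)] Let $\mu\in\RR$. The equivalence ``$\Gamma$ is $\pi$-DC $\iff\Gamma[w+\mu]$ is DC'' holds for all $\Gamma$ if and only if $0<\mu<1/N$.
\item[(ii)] Let $\zeta\geq1$ and $\beta\in\RR$. The equivalence ``$\Gamma$ is $\pi$-DC $\iff\Gamma[\zeta w+\beta]$ is $1$-DC'' holds for all $\Gamma$ if and only if $\beta\geq k$ and $\zeta>\beta N$.
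\end{enumerate}
\end{Thm}
\begin{proof}
The conditions are sufficient by Lemma~\ref{lem:sound}(a) and Lemma~\ref{lem:complete}, the latter with $\varepsilon=\mu/k$ in (i) and $\varepsilon=1$ in (ii). Proposition~\ref{prop:tour} shows that $\mu<1/N$ and $\zeta>\beta N$ are necessary.

For the other two conditions, let $O_{k+1}$ be a non-observation. Take the constraints
\[
(O_{i+1}\to O_i,\,-(k+1),\,\neg p_i)\ \text{ for }1\leq i\leq k,\qquad (O_1\to O_{k+1},\,0,\,p_1\cdots p_k).
\]
This network is $\pi$-DC. Execute the unused time-points and $O_1$ at time $0$. Then execute $O_{i+1}$ right after $O_i$, with delay $0$ if $p_i$ is true and delay $k+1$ otherwise.

If $\mu\leq0$ in (i), or $\beta<k$ in (ii), the first $k$ constraints receive weights at most $-1$. By Lemma~\ref{lem:flip}, $O_{k+1}-O_1$ is then positive in (i) and at least $k$ in (ii), in every scenario. This violates the last constraint when all letters are true.
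\end{proof}

\begin{Rem}
With $\mu=n\gamma$ and $\beta=n$, the two reductions of~\cite{CCR16} are correct exactly for $0<\gamma<1/(2^kn(n-k))$ and for $\zeta>2^kn(n-k)$. If $\beta$ may be chosen freely, the least integer scaling factor is $k2^k(n-k)+1$.
\end{Rem}

\subsection{An Optimal Local Reweighting}
A uniform reduction gives slack to constraints that need none. We now let every constraint be treated separately.

\begin{Def}[Local Reduction]
A \emph{skeleton} $G$ is a CSTN without its weights. Its \emph{arcs} have the form $e=(u\to v,\ell)$. A \emph{local reweighting} of $G$ is a family $F$ of arbitrary functions $F_e:\Z\to\Z$, one for each arc. Given an integer weighting $\Gamma$ of $G$, the network $F(\Gamma)$ has weight $F_e(w)$ wherever $e$ had weight $w$.

Let the \emph{target} $\mathcal X$ be DC or $1$-DC. We call $F$ a \emph{local reduction to $\mathcal X$} if every such $\Gamma$ is $\pi$-DC exactly when $F(\Gamma)$ is $\mathcal X$. Its \emph{scaling factor} is $\limsup_{W\to\infty}\max_{e,\,|w|\leq W}|F_e(w)|/W$.
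\end{Def}

Let $G_k$ be the skeleton with $k$ letters and $4k+1$ time-points that has every arc $(u\to v,\ell)$ in which $u\neq v$ and $\ell$ has at most one literal. It has $O(k^3)$ arcs. Our main result is the following.

\begin{Thm}\label{thm:local}
Let $k\geq2$. Put $\rho=1$ if the target $\mathcal X$ is DC, and $\rho=k-1$ if it is $1$-DC. Let
\[
\zeta^*=\rho\,(2^k-1)+1 .
\]
\begin{enumerate}
\item[(i)] Every skeleton with $k$ letters has a local reduction to $\mathcal X$ with scaling factor $\zeta^*$. On an arc $u\to v$ it is
\[
w\mapsto\zeta^*w+\chi(u)\ \text{ for DC},\qquad w\mapsto\zeta^*w+k\chi(u)-\chi(v)\ \text{ for $1$-DC}.
\]
\item[(ii)] Let $F$ be any local reduction of $G_k$ to $\mathcal X$, and let $z$ be any unlabelled arc between two non-observations. Then
\[
F_z(w)-F_z(w-1)\geq\zeta^*\quad\text{for every }w\in\Z .
\]
Hence $\max(|F_z(W)|,|F_z(-W)|)\geq\zeta^*W$ for every integer $W\geq1$, and the scaling factor is at least $\zeta^*$.
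\end{enumerate}
\end{Thm}

\begin{proof}[Proof of Theorem~\ref{thm:local}(i)]
If $\Gamma$ is $\pi$-DC, then $F(\Gamma)$ is $\mathcal X$ by Lemma~\ref{lem:complete}, with $\varepsilon=1/k$ for DC and $\varepsilon=1$ for $1$-DC. For DC, the converse follows from Lemma~\ref{lem:sound}(b).

For $1$-DC, let $\sigma$ be viable and $1$-dynamic for $F(\Gamma)$. Postpone every observation by one unit, that is, let $\sigma'_s(v)=\sigma_s(v)+\chi(v)$. Then $\sigma'$ is viable for the weights $\zeta^*w+(k-1)\chi(u)$. We claim that $\theta=-\chi$ is a ranking of $\sigma'$. Let $s'$ agree with $s$ on all letters whose observations have smaller key than $v$. If $s(p)\neq s'(p)$, then $\kappa_s(O_p)\geq\kappa_s(v)$. This gives $\sigma_s(O_p)\geq\sigma_s(v)$ if $v$ is an observation, and $\sigma_s(O_p)+1>\sigma_s(v)$ if it is not. In both cases $(H_1)$ leaves only the possibility $\sigma_{s'}(v)\leq\sigma_s(v)$, which proves the claim. Lemma~\ref{lem:tree} and Lemma~\ref{lem:sound}(b) now show that $\Gamma$ is $\pi$-DC.
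\end{proof}

\subsubsection{Inequalities that every local reduction satisfies}
For part (ii), fix a local reduction $F$ of $G_k$ to $\mathcal X$. All we know about $F$ is that it preserves the answer, so we apply it to test networks and read off inequalities. We write $F(a)$ for the new weight of a constraint $a$, and $F(Q)$ for the sum of the new weights along a path or cycle $Q$.

\begin{Lem}\label{lem:omit}
$F$ preserves the answer also on networks that use only some of the arcs of $G_k$.
\end{Lem}
\begin{proof}
Let $e=(u\to v,\ell)$, let $e'=(v\to u,\ell)$, and let $w<w'$. Give weight $-w'$ to $e'$, and weight $|w'|$ to all arcs other than $e$ and $e'$. If $e$ has weight $w'$, there is a viable static strategy, with $v$ at time $w'$ and the rest at $0$. If $e$ has weight $w$, there is no viable strategy. So $F_e(w)\neq F_e(w')$.

Next, give $e$ any weight $w\geq0$ and all other arcs weight $0$. This network is $\pi$-DC, so $F_e(w)+F_{e'}(0)\geq0$. An injective integer sequence that is bounded below tends to infinity. Thus $F_e(w)\to+\infty$ as $w\to+\infty$.

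Now give all missing arcs a weight $M$. A strategy takes finitely many values. So, for $M$ large enough, the added constraints change the answer neither before nor after reweighting.
\end{proof}

\begin{Lem}\label{lem:tests}
\begin{enumerate}
\item[(a)] Let $Q$ be a simple cycle of constraints whose labels hold in a common scenario. Then $F(Q)\geq0$ if and only if $Q$ has non-negative weight.
\item[(b)] Every $F_e$ is strictly increasing.
\item[(c)] For $Y\neq O_p$ and $\ell\in\{\lambda,p,\neg p\}$, we have $F(Y\to O_p,-2,\ell)\leq-1$ and $F(O_p\to Y,-2,\lambda)\leq-1$.
\end{enumerate}
\end{Lem}
\begin{proof}
(a) The network consisting of $Q$ has a viable static strategy if its weight is non-negative, and no viable strategy otherwise. The same holds for its image.

(b) Let $e'$ be the reverse of $e$. By (a), $F_e(w)+F_{e'}(-w)\geq0>F_e(w-1)+F_{e'}(-w)$.

(c) Let $f^+(w,\ell)=F(O_p\to Y,w,\ell)$ and $f^-(w,\ell)=-F(Y\to O_p,-w,\ell)$. These are the images of the upper bound $w$ and of the lower bound $w$ on $Y-O_p$. By (a), if $\ell$ and $\ell'$ are consistent, then
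\begin{equation}\label{eq:bounds}
f^-(w,\ell)\leq f^+(w',\ell')\iff w\leq w'.
\end{equation}
Fix a literal $l$ of $p$. For integers $x,y$, let $K(x,y)$ be the network that requires $Y-O_p\leq x$ under $l$, and $Y-O_p\geq y$ under $\neg l$. Its image is $K(f^+(x,l),f^-(y,\neg l))$. We have
\[
K(x,y)\text{ is $\pi$-DC}\iff x\geq\min(y,0),\qquad K(x,y)\text{ is }\mathcal X\iff x\geq\min(y,1).
\]
Indeed, if $x\geq y$, there is a viable static strategy. If $x<y$, necessity follows from Lemma~\ref{lem:flip}. For sufficiency, execute everything but $Y$ at time $0$, and then $Y$ at time $x$ or $y$ according to $p$.

By \eqref{eq:bounds},
\[
f^+(0,l)<f^-(1,\lambda)\leq f^+(1,\lambda)<\min\{f^-(2,\neg l),\,f^-(2,\lambda)\}.
\]
Since $K(0,2)$ is $\pi$-DC, its image is $\mathcal X$, and so $f^+(0,l)\geq1$. As $l$ was either literal of $p$, the first inequality of (c) follows. Since $K(-1,0)$ is not $\pi$-DC, we have $f^+(-1,l)\leq0$. By \eqref{eq:bounds}, $f^+(-2,\lambda)<f^-(-1,\lambda)\leq f^+(-1,l)\leq0$, which is the second inequality.
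\end{proof}

The next lemma locates the slack. A path of weight zero between two observations might, in another network, have to accommodate a whole chain of instantaneous reactions.

\begin{Lem}\label{lem:slack}
Let $Q$ be a simple path of constraints from $O_p$ to $O_q$, where $p\neq q$. Assume that:
\begin{itemize}
\item $Q$ has inner time-points, and none of them is an observation;
\item $Q$ has weight $0$, and all its prefixes have non-negative weight;
\item all labels of $Q$ hold in one scenario $s$, and every letter occurs in one of them.
\end{itemize}
Then $F(Q)\geq\rho$.
\end{Lem}
\begin{proof}
List the letters as $q_1=p,q_2,\dots,q_k=q$, and let $l_i$ be the literal of $q_i$ that is true in $s$. Add to $Q$ the constraints $(O_{q_{i+1}}\to O_{q_i},-2,\neg l_i)$ for $1\leq i<k$.

We show that this network is $\pi$-DC. Given a scenario, let $j$ be the first index for which $l_j$ is false, or $j=k$ if there is none. List and schedule the time-points as follows.
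\begin{enumerate}
\item The non-observations outside $Q$, and then $O_{q_1},\dots,O_{q_j}$, all at time $0$.
\item The inner time-points of $Q$. Each is placed at the weight of the prefix of $Q$ that ends in it, plus $2(k-j)$ if that prefix has an arc labelled $l_j$.
\item The observations $O_{q_i}$ with $i>j$, in order, at times $2(i-j)$.
\end{enumerate}
The outcomes in step 1 determine $j$, so this defines an execution tree and a function on its nodes. The reaction arcs of weight $0$ are satisfied. The added constraints are inactive for $i<j$ and satisfied for $i\geq j$. All arcs of $Q$ hold with equality, except for the first arc labelled $l_j$ when $j<k$, and that arc is inactive. So Lemma~\ref{lem:tree}(a) applies.

Hence the image is $\mathcal X$. Let $\sigma$ be a strategy that shows this. By Lemma~\ref{lem:tests}(c) and Lemma~\ref{lem:flip}, each difference $\sigma_s(O_{q_{i+1}})-\sigma_s(O_{q_i})$ is positive, and it is at least $1$ when the target is $1$-DC. All of $Q$ is active in $s$, so $F(Q)\geq\sigma_s(O_q)-\sigma_s(O_p)$. As $F(Q)$ is an integer, $F(Q)\geq\rho$.
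\end{proof}

\subsubsection{The ladder}
We need a network whose unfolding has a negative cycle that can be cut into such paths. Fix $w\in\Z$. Name the $3k+1$ non-observations of $G_k$ as $L_0,\dots,L_k$, $R_0,\dots,R_k$ and $X_1,\dots,X_{k-1}$, in such a way that $z=(R_0\to L_0,\lambda)$. Put $X_0=L_k$ and $X_k=R_k$. Define nominal times
\[
\tau(L_0)=\min(w,0),\quad\tau(R_0)=\min(-w,0),\quad\tau(L_i)=\tau(R_i)=8i\ \ (i\geq1),\quad\tau(X_j)=8k .
\]
Thus $\tau(L_0)-\tau(R_0)=w$. For $1\leq i\leq k$ and any literal $l$, define the constraints
\begin{align*}
a_i(l)&=(L_{i-1}\to L_i,\ \tau(L_i)-\tau(L_{i-1}),\ l), & b_i(l)&=(R_i\to O_l,\ -4,\ l),\\
d_i(l)&=(R_i\to R_{i-1},\ \tau(R_{i-1})-\tau(R_i),\ l), & c_i(l)&=(O_l\to L_i,\ 4,\ l).
\end{align*}
For a scenario $s$, let $B(s)$ be the path $X_0\to\dots\to X_k$ whose $j$-th arc has weight $0$ and is labelled by the literal of $p_j$ that is true in $s$. Altogether these paths use $2k$ constraints.

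\begin{Ex}[The ladders $\Lambda_g^-$ and $\Lambda_g^+$]
Let $g=(l_1,\dots,l_k)$ be a sequence of literals of distinct letters. Both ladders have the following arcs.
\begin{itemize}
\item \emph{Route arcs:} the arc $z$, the arcs of all paths $B(s)$, and $a_i(\neg l_i)$, $b_i(\neg l_i)$, $c_i(l_i)$, $d_i(l_i)$ for $1\leq i\leq k$.
\item \emph{Order arcs}, all unlabelled: $O_{l_i}\to L_{i-1}$, $O_{l_i}\to R_{i-1}$, $L_i\to O_{l_i}$ and $R_i\to O_{l_i}$ for $1\leq i\leq k$, and $X_j\to O_{l_k}$ for $0<j<k$.
\end{itemize}
In $\Lambda_g^-$, the arc $z$ has weight $w-1$ and the order arcs have weight $-2$. In $\Lambda_g^+$, the arc $z$ has weight $w$ and the order arcs have weight $-4$.
\end{Ex}

Both ladders are layered along $L_0,R_0,O_{l_1},L_1,R_1,\dots,O_{l_k},X_0,\dots,X_k$. By Lemma~\ref{lem:tests}(b) and (c), so are their images. Let $T$ be the corresponding tree. The four unfoldings on $T$ differ only in their weights.

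Every inner node of $T$ has exactly one outgoing route arc. Fix the outcomes of the first $i$ observations. We claim that the route arcs lead from the node of $L_i$ to the node of $R_i$, visiting every inner node of that branch once. For $i=k$ this is the path $B(s)$. The step from $i$ to $i-1$ is
\[
L_{i-1}\xrightarrow{\ a_i\ }\underbrace{L_i\leadsto R_i}_{l_i\text{ false}}\xrightarrow{\ b_i\ }O_{l_i}\xrightarrow{\ c_i\ }\underbrace{L_i\leadsto R_i}_{l_i\text{ true}}\xrightarrow{\ d_i\ }R_{i-1}.
\]
So the unfolded route arcs, with $z$, form a single cycle $C_g$ through all inner nodes. It contains $z$ once, each path $B(s)$ once, and $2^{i-1}$ copies of each of the four route arcs of level $i$.

\begin{Lem}\label{lem:ladder}
The cycle $C_g$ has negative weight in $U(F(\Lambda_g^-),T)$.
\end{Lem}
\begin{proof}
Put $\tau(O_{l_i})=8i-4$. Then $\tau$ is a viable static strategy for $\Lambda_g^+$, and it is tight on all route arcs. So $\Lambda_g^+$ is $\pi$-DC. Moreover, $C_g$ has weight $-1$ in $U(\Lambda_g^-,T)$, so $\Lambda_g^-$ is not $\pi$-DC. Apply Lemma~\ref{lem:layered} to the images. It shows that $U(F(\Lambda_g^+),T)$ has no negative cycle, while $U(F(\Lambda_g^-),T)$ has a negative simple cycle $C$. We prove that $C=C_g$.

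Passing from $F(\Lambda_g^+)$ to $F(\Lambda_g^-)$ lowers the weight of $z$ by $\delta=F_z(w)-F_z(w-1)$, raises the weight of every order arc, and changes nothing else. So $C$ contains the unique copy of $z$. Suppose that $C$ also contains a copy of an order arc $e$. The tail of $e$ is neither $L_0$ nor $R_0$. Its head is not $L_0$, because only one node carries $L_0$ and $C$ enters it by $z$. Hence $e$ and $z$ lie on a simple cycle of unlabelled arcs of $G_k$ that has at least one further arc.

Give the further arcs fixed weights with sum $3-w$. With weights $w-1$ on $z$ and $-2$ on $e$, this cycle has weight $0$. With weights $w$ and $-4$, it has weight $-1$. By Lemma~\ref{lem:tests}(a),
\[
F_z(w-1)+F_e(-2)>F_z(w)+F_e(-4).
\]
So the weight of $e$ rises by more than $\delta$. Then $C$ is heavier in $U(F(\Lambda_g^-),T)$ than in $U(F(\Lambda_g^+),T)$, which is impossible. Thus $C$ has only route arcs, and $C=C_g$.
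\end{proof}

The cycle $C_g$ enters and leaves an observation under opposite literals of the same letter. Lemma~\ref{lem:slack} needs two different letters and consistent labels. Averaging over several ladders removes this mismatch.

\begin{proof}[Proof of Theorem~\ref{thm:local}(ii)]
Let $\bar a_i$ be the mean of $F(a_i(l))$ over the $2k$ literals $l$. Define $\bar b_i$, $\bar c_i$ and $\bar d_i$ in the same way, and let $\bar B$ be the mean of $F(B(s))$ over all scenarios. Put
\[
M=2^k\bar B+\sum_{i=1}^k2^{i-1}(\bar a_i+\bar b_i+\bar c_i+\bar d_i).
\]
Let $g$ range over the cyclic shifts of $(p_1,\dots,p_k)$ and of $(\neg p_1,\dots,\neg p_k)$. For each $i$, both $l_i$ and $\neg l_i$ then run through all literals once. By Lemma~\ref{lem:ladder} and integrality, each $C_g$ has new weight at most $-1$. Taking the mean gives
\begin{equation}\label{eq:no}
F_z(w-1)+M\leq-1 .
\end{equation}

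Now choose a scenario $s$ and an ordered pair $(p,q)$ of distinct letters, uniformly and independently. Let $l$ and $l'$ be the literals of $p$ and $q$ that are true in $s$. Each of them is uniform over the $2k$ literals. For $0\leq i\leq k$, let $Q_i$ be the path
\[
a_{i+1}(l),\dots,a_k(l),\ B(s),\ d_k(l),\dots,d_{i+1}(l)
\]
from $L_i$ to $R_i$. The expectation of $F(Q_i)$ is $S_i=\bar B+\sum_{j>i}(\bar a_j+\bar d_j)$.

The path $Q_0$ and the arc $z$ with weight $w$ form a simple cycle of weight $0$, all of whose labels hold in $s$. So Lemma~\ref{lem:tests}(a) applies to it. For $i\geq1$, the path $c_i(l),Q_i,b_i(l')$ meets the hypotheses of Lemma~\ref{lem:slack}. Taking expectations,
\[
F_z(w)+S_0\geq0,\qquad \bar c_i+S_i+\bar b_i\geq\rho\quad(1\leq i\leq k).
\]
Add these inequalities, with multiplier $1$ for the first and $2^{i-1}$ for the one of index $i$. The coefficient of $\bar B$ is $2^k$. The coefficient of $\bar a_j+\bar d_j$ is $1+\sum_{1\leq i<j}2^{i-1}=2^{j-1}$. So the sum reads
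\begin{equation}\label{eq:yes}
F_z(w)+M\geq\rho\,(2^k-1).
\end{equation}
Subtracting \eqref{eq:no} from \eqref{eq:yes} gives $F_z(w)-F_z(w-1)\geq\zeta^*$. Summing over $-W<w\leq W$ gives the remaining claims.
\end{proof}

\begin{Rem}
Apart from Lemma~\ref{lem:omit}, the proof for a given $w$ tests $F$ only on networks with $O(k)$ constraints and weights of absolute value at most $|w|+8$. So a rule that rewrites constraints one at a time already needs exponential weights if it is to be correct on sparse networks with weights in $\{-8,\dots,8\}$.
\end{Rem}

\subsection{The Exact Critical Reaction-Time}
The same traversal determines how fast a planner may have to react in a DC network. This time the cycle pays one reaction at each observation node.

\begin{Thm}\label{thm:reaction}
Let $k\geq1$ and $\varepsilon_k=1/(2^k-1)$. Every integer-weighted DC network with $k$ letters is $\varepsilon_k$-DC. Some such network, with $2k+1$ time-points and $4k$ constraints, is $\varepsilon$-DC for no $\varepsilon>\varepsilon_k$.
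\end{Thm}
\begin{proof}
Let $\sigma$ be viable and dynamic. By Lemma~\ref{lem:tree}(b) and Lemma~\ref{lem:cycle}, the times $\sigma_s(O_p)$ take at most $2^k-1$ values. Let $D$ be the set of their integer translates. Every half-open unit interval contains the same number $m\leq2^k-1$ of points of $D$. Define $h:\RR\to\RR$ by $h(0)=0$ and
\[
h(t')-h(t)=|D\cap[t,t')|/m\qquad(t\leq t').
\]
This function is non-decreasing, and $h(t+w)=h(t)+w$ for $w\in\Z$. So $h\circ\sigma$ is viable. If $\sigma_s(v)\neq\sigma_{s'}(v)$, then some $p$ with $s(p)\neq s'(p)$ has $\sigma_s(O_p)<\sigma_s(v)$. Hence $h(\sigma_s(v))\geq h(\sigma_s(O_p))+1/m$. So $h\circ\sigma$ is $\varepsilon_k$-dynamic.

For the example, use the notation of Example~\ref{ex:tour}. Take the observations $O_1,\dots,O_k$ and the non-observations $O_0=Y_0$ and $Y_1,\dots,Y_k$. For $1\leq i\leq k$ and every scenario $s$, impose
\[
(O_i\to O_{i-1},-1,\lambda),\qquad(Y_i\to O_i,-2,p_i),\qquad(O_{\lo(s)}\to Y_{\hi(s)},\ 2\hi(s)-2\lo(s),\ \ell_s),
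\]
where the last weight is raised by $1$ for $s=t$, with $t=2^k-1$. Given a strategy, put
\[
x_s=\sigma_s(O_{\lo(s)})-2\lo(s),\qquad y_s=\sigma_s(Y_{\hi(s)})-2\hi(s).
\]
The constraints of the third kind say that $y_s\leq x_s$ for $s<t$, and that $y_t\leq x_t+1$.

The network is DC. Execute $O_0$ at time $0$. Execute $O_i$ at time $2i-r\varepsilon_k$, where $r$ is the $k$-digit binary number $s(p_1)\cdots s(p_{i-1})10\cdots0$. Execute $Y_i$ two units after $O_i$ if $p_i$ is true, and $\varepsilon_k$ after it otherwise. Since $O_i$ falls in $[2i-1,2i]$, the constraints of the first two kinds hold, and each time depends only on strictly earlier observations. Moreover $x_s=-s\varepsilon_k$. By \eqref{eq:count}, $y_s=-(s+1)\varepsilon_k+\varepsilon_k=x_s$ for $s<t$. Finally, $y_t=0=x_t+1$.

Now let $\sigma$ be viable and $\varepsilon$-dynamic. The time of $O_0$ is constant, so $y_t=x_0$. The time of $O_i$ depends only on $p_1,\dots,p_{i-1}$. So Lemma~\ref{lem:flip} and \eqref{eq:count} give, for $s<t$,
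\[
x_s\geq y_s\geq x_{s+1}+\min(2,\varepsilon).
\]
Summing, $t\min(2,\varepsilon)\leq x_0-x_t\leq1$. Hence $\varepsilon\leq\varepsilon_k$.
\end{proof}

\section{Conclusion}
For integer-weighted CSTNs with labels on constraints only, we have determined the cost of removing instantaneous reaction by local reweighting. The scaling factor $2^kn^2+1$ of the reduction to $1$-DC in~\cite{CCR16} can be lowered to $k2^k(n-k)+1$ by a uniform integer map, when $n>k$. It can be lowered to $(k-1)(2^k-1)+1$ by a local map, when $k\geq2$. Each value is optimal in its class. For local reductions to DC the optimum is $2^k$, the number of scenarios, and the worst-case critical reaction-time is $1/(2^k-1)$. A general reduction with smaller integer weights must therefore change the structure of the network or read several weights together. We leave open whether a polynomial-time reduction can keep the same letters and scale the weights only polynomially.

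\end{document}
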